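# A SHORT PROOF OF THE RADEMACHER COMPLEXITY BOUND FOR CONVOLUTIONAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bounds in terms of kernel norms and filter sizes describe how convolutional structure limits the capacity of a deep network. We give a short, self-contained proof of the bound of this kind stated by Sokolić, Giryes, Sapiro and Rodrigues. The proof is a linear recursion for a second moment. The non-linearity is handled by observing that taking an absolute value in a Rademacher sum can at most sort two equally likely outcomes. No general contraction theorem, exponential moment or concentration inequality is needed. The resulting bound is stronger than the stated one, and the same recursion for a higher moment gives square-root dependence on the depth.

## 1 INTRODUCTION

The empirical Rademacher complexity (ERC) of a function class measures how well the class fits random signs, and it controls the gap between training and test error (Bartlett & Mendelson, 2002). The main theorem of Sokolić et al. (2016) bounds the ERC of a convolutional neural network (CNN) by the norms and sizes of its filters. That paper states the theorem without proof.

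Earlier, Neyshabur et al. (2015) bounded the ERC of fully connected networks by peeling off one layer at a time. Golowich et al. (2018) improved the dependence on depth by peeling inside an exponential moment. For CNNs, Vardi et al. (2022) treated one hidden layer in terms of the overlap between patches, and Wang & Ma (2022) adapted exponential peeling to deep networks. The closest result for deep CNNs, and the simplest earlier proof we know of a bound of this form, is due to Galanti et al. (2023). It combines exponential peeling, the contraction theorem of Ledoux & Talagrand (1991), a union bound over paths and a concentration inequality.

This note makes two contributions:

- First, we prove a strengthening of the theorem of Sokolić et al. (2016) from first principles. No cited result is used in the proof.
- Second, we show that the same proof, run with a higher moment, replaces the exponential depth factor by $\sqrt{3L/2}$.

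### 1.1 BACKGROUND

We use the model of Sokolić et al. (2016), written position by position. The output $f^i(\mathbf{x})\in\mathbb{R}^{M_i}$ of layer $i$ consists of $n_i=M_i/k_i$ blocks $f^i_p(\mathbf{x})\in\mathbb{R}^{k_i}$, where $k_i$ is the number of filters. The input is $f^0(\mathbf{x})=\mathbf{x}\in\mathbb{R}^N$, with $k_0=1$. For $i=1,\dots,L$, layer $i$ has filter size $a_i$, stride $s_i$ and kernel $\mathbf{K}_i\in\mathbb{R}^{a_ik_{i-1}\times k_i}$. It computes

$$f^i_p=\left[\mathbf{K}_i^Th^i_p\right]_+,\qquad h^i_p=\left(f^{i-1}_q\right)_{q\in I_{i,p}},\qquad I_{i,p}=\{(p-1)s_i+1,\dots,(p-1)s_i+a_i\}. \tag{1}$$

Both $[\cdot]_+=\max(\cdot,0)$ and $|\cdot|$ act on vectors element-wise. Any $a_i$ consecutive integers contain at most

$$b_i=\lceil a_i/s_i\rceil\le a_i$$

multiples of $s_i$. Hence each position $q$ lies in at most $b_i$ of the windows $I_{i,p}$.

For a number $K_L\ge 0$, the class of interest is

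$$\mathcal{G}^C_{L,K_L}=\Big\{\mathbf{v}^Tf^L:\ \|\mathbf{v}\|_2=1,\ \prod_{i=1}^L\|\mathbf{K}_i\|_F\le K_L\Big\}. \tag{2}$$

Fix samples $\mathbf{x}_1,\dots,\mathbf{x}_m$ and let $\boldsymbol{\xi}$ be uniform on $\{\pm1\}^m$. For a scalar or vector valued function $h$ and a class $\mathcal{G}$, the Rademacher sum and the ERC are

$$S(h)=\sum_{t=1}^m\xi_th(\mathbf{x}_t),\qquad \hat R_m(\mathcal{G})=\frac1m\,\mathbb{E}\sup_{g\in\mathcal{G}}|S(g)|. \tag{3}$$

## 2 SECOND MOMENT BASED BOUND

We begin with the statement to be proved.

**Theorem 1** (Theorem 2 in Sokolić et al. (2016))**.** *The class* (2) *satisfies*

$$\hat R_m(\mathcal{G}^C_{L,K_L})\le\frac1{\sqrt m}\,2^{L+\frac12}K_L\prod_{i=1}^L\sqrt{a_i}\;\sqrt{\frac{M_L}{k_L}}\;\max_t\|\mathbf{x}_t\|_2. \tag{4}$$

Since $b_i\le a_i$ and $M_L/k_L\ge1$, Theorem 1 follows from the next bound.

**Theorem 2.** *The class* (2) *satisfies*

$$\hat R_m(\mathcal{G}^C_{L,K_L})\le\frac1m\Big(\frac32\Big)^{L/2}K_L\prod_{i=1}^L\sqrt{b_i}\;\Big(\sum_{t=1}^m\|\mathbf{x}_t\|_2^2\Big)^{1/2}. \tag{5}$$

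The proof needs one fact about the ReLU.

**Lemma 1.** *For every nonempty bounded set $U\subset\mathbb{R}^m$,*

$$\mathbb{E}\sup_{\mathbf{u}\in U}\langle\boldsymbol{\xi},[\mathbf{u}]_+\rangle^2\le\frac32\,\mathbb{E}\sup_{\mathbf{u}\in U}\langle\boldsymbol{\xi},\mathbf{u}\rangle^2.$$

*Proof.* In $\sup_{\mathbf{u}}\sum_t\xi_tu_t$, replace $u_t$ by $|u_t|$ for one $t$ at a time. At step $t$, fix the other signs and let $c(\mathbf{u})$ be the sum of the other terms. Before the replacement, the two equally likely values of the supremum are $\alpha_\pm=\sup_{\mathbf{u}}(c(\mathbf{u})\pm u_t)$. Afterwards they are

$$\sup_{\mathbf{u}}\big(c(\mathbf{u})+|u_t|\big)=\max(\alpha_+,\alpha_-),\qquad \sup_{\mathbf{u}}\big(c(\mathbf{u})-|u_t|\big)\le\min(\alpha_+,\alpha_-).$$

The two values have been sorted, and the smaller one possibly lowered. So for every nondecreasing function $\phi$,

$$\mathbb{E}\,\phi\Big(\sup_{\mathbf{u}}\langle\boldsymbol{\xi},|\mathbf{u}|\rangle\Big)\le\mathbb{E}\,\phi\Big(\sup_{\mathbf{u}}\langle\boldsymbol{\xi},\mathbf{u}\rangle\Big). \tag{6}$$

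Take $\phi(z)=[z]_+^2$. Since $z^2=\phi(z)+\phi(-z)$ and $-\boldsymbol{\xi}$ has the same law as $\boldsymbol{\xi}$,

$$\mathbb{E}\sup_{\mathbf{u}}\langle\boldsymbol{\xi},|\mathbf{u}|\rangle^2\le2\,\mathbb{E}\,\phi\Big(\sup_{\mathbf{u}}\langle\boldsymbol{\xi},|\mathbf{u}|\rangle\Big)\le2\,\mathbb{E}\sup_{\mathbf{u}}\langle\boldsymbol{\xi},\mathbf{u}\rangle^2. \tag{7}$$

The lemma follows, because $[\mathbf{u}]_+=\frac12(\mathbf{u}+|\mathbf{u}|)$ gives

$$\langle\boldsymbol{\xi},[\mathbf{u}]_+\rangle^2\le\tfrac12\langle\boldsymbol{\xi},\mathbf{u}\rangle^2+\tfrac12\langle\boldsymbol{\xi},|\mathbf{u}|\rangle^2.\qquad\square \tag{8}$$

*Proof of Theorem 2.* The network is positively homogeneous in each kernel, so we may assume that $K_L=1$ and that $\|\mathbf{K}_i\|_F\le1$ for all $i$. With the supremum taken over such kernels, set

$$Z_{i,p}=\sup\|S(f^i_p)\|_2^2.$$

Fix $i\ge1$ and $p$. Write the columns of $\mathbf{K}_i$ as $\lambda_j\mathbf{w}_j$, where $\|\mathbf{w}_j\|_2=1$, $\lambda_j\ge0$ and $\sum_j\lambda_j^2\le1$. Then

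$$\|S(f^i_p)\|_2^2=\sum_j\lambda_j^2\,S\big([\mathbf{w}_j^Th^i_p]_+\big)^2\le\max_jS\big([\mathbf{w}_j^Th^i_p]_+\big)^2.$$

Let $U$ be the bounded set of vectors $(\mathbf{w}^Th^i_p(\mathbf{x}_t))_{t=1}^m$ obtained from all unit vectors $\mathbf{w}$ and all admissible kernels. For every $\boldsymbol{\xi}$, the last display and the linearity of $S$ give

$$Z_{i,p}\le\sup_{\mathbf{u}\in U}\langle\boldsymbol{\xi},[\mathbf{u}]_+\rangle^2,\qquad\sup_{\mathbf{u}\in U}\langle\boldsymbol{\xi},\mathbf{u}\rangle^2=\sup\|S(h^i_p)\|_2^2\le\sum_{q\in I_{i,p}}Z_{i-1,q}. \tag{9}$$

By Lemma 1,

$$\mathbb{E}Z_{i,p}\le\frac32\sum_{q\in I_{i,p}}\mathbb{E}Z_{i-1,q}. \tag{10}$$

Summing over $p$ counts each $q$ at most $b_i$ times, so $\sum_p\mathbb{E}Z_{i,p}\le\frac32b_i\sum_q\mathbb{E}Z_{i-1,q}$. At the input, $\sum_q\mathbb{E}Z_{0,q}=\mathbb{E}\|\sum_t\xi_t\mathbf{x}_t\|_2^2=\sum_t\|\mathbf{x}_t\|_2^2$. The Cauchy–Schwarz inequality now yields

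$$\big(m\hat R_m(\mathcal{G}^C_{L,1})\big)^2\le\mathbb{E}\sup\|S(f^L)\|_2^2\le\sum_p\mathbb{E}Z_{L,p}\le\Big(\frac32\Big)^L\prod_{i=1}^Lb_i\,\sum_{t=1}^m\|\mathbf{x}_t\|_2^2.\qquad\square \tag{11}$$

This completes the proof of Theorem 1. The following remarks compare it with earlier arguments:

- **The second moment removes the exponential machinery.** Squared norms add over the positions of a window, so (10) is linear and its initial value is known exactly. The exponential method instead selects the largest position in each window, which leads to a union bound over paths. It then needs a concentration inequality at the input and a tuned parameter.

- **Sorting replaces the contraction theorem.** The familiar short proof of contraction (Shalev-Shwartz & Ben-David, 2014, Lemma 26.9) covers only first moments. For squares or exponentials, one normally invokes Theorem 4.12 of Ledoux & Talagrand (1991), whose proof uses convexity in a four-case analysis. Once the linear part of the ReLU is split off, only the absolute value remains, and (6) needs neither cases nor convexity.

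- **Several ingredients are borrowed.** Peeling and the reduction to one filter come from Neyshabur et al. (2015) and Golowich et al. (2018). Galanti et al. (2023) peel position by position. The overlap count appears in Vardi et al. (2022), whose one-layer proof, to our recollection, also sums second moments over patches before applying contraction. For convex $\phi$, inequality (6) and the coordinate-wise scheme are in Ledoux & Talagrand (1991). The sorting step is a form of the compression argument of extremal set theory and may be folklore. What we add is their combination into an elementary proof for any depth.

- **The filter factor is needed.** The factor $\sqrt{M_L/k_L}$ in (4) has disappeared, but $\prod_i\sqrt{b_i}$ cannot be dropped. Take $m=1$, $k_i=s_i=1$, and let the input and all kernels be unit vectors with equal positive entries. Then the ERC for $K_L=1$ is at least $\|f^L(\mathbf{x}_1)\|_2=\sqrt{n_L/N}\prod_i\sqrt{b_i}$, and $n_L/N\to1$ as $N\to\infty$.

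## 3 HIGHER MOMENT BASED BOUND

Exponential peeling was introduced to obtain square-root dependence on the depth. Theorem 1 does not require this, but the argument above also delivers it. Write $x_{t,q}$ for the $q$-th entry of $\mathbf{x}_t$.

**Theorem 3.** *The class* (2) *satisfies*

$$\hat R_m(\mathcal{G}^C_{L,K_L})\le\frac{K_L}{m}\sqrt{\frac{3L}{2}\min(A,B)}, \tag{12}$$

*where*

$$A=n_L\prod_{i=1}^La_i\;\max_q\sum_{t=1}^mx_{t,q}^2,\qquad B=\prod_{i=1}^Lb_i\;\sum_{t=1}^m\|\mathbf{x}_t\|_2^2.$$

*Proof.* Normalize as before, and let $\|Y\|_{(L)}=(\mathbb{E}|Y|^L)^{1/L}$. Repeating (7) with $\phi(z)=[z]_+^{2L}$ gives

$$\Big\|\sup_{\mathbf{u}}\langle\boldsymbol{\xi},|\mathbf{u}|\rangle^2\Big\|_{(L)}\le2^{1/L}\Big\|\sup_{\mathbf{u}}\langle\boldsymbol{\xi},\mathbf{u}\rangle^2\Big\|_{(L)}.$$

By (8), (9) and the triangle inequality,

$$\|Z_{i,p}\|_{(L)}\le\kappa\sum_{q\in I_{i,p}}\|Z_{i-1,q}\|_{(L)},\qquad\kappa=\frac{1+2^{1/L}}2. \tag{13}$$

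Convexity of $z^L$ on $[0,\infty)$ gives $\kappa^L\le\frac32$.

At the input, expand $\mathbb{E}(\sum_t\xi_tx_{t,q})^{2L}$. Only monomials in which every exponent is even survive. Their expectations do not decrease when the signs are replaced by independent standard Gaussians. Hence

$$\|Z_{0,q}\|_{(L)}\le\big(1\cdot3\cdots(2L-1)\big)^{1/L}\sum_tx_{t,q}^2\le L\sum_tx_{t,q}^2,$$

where the last step is the inequality of arithmetic and geometric means.

Summing (13) over $p$ in each layer gives $\sum_p\|Z_{L,p}\|_{(L)}\le\frac32LB$. Maximizing over $p$ in each layer gives $\sum_p\|Z_{L,p}\|_{(L)}\le n_L\max_p\|Z_{L,p}\|_{(L)}\le\frac32LA$. Since $\mathbb{E}Z_{L,p}\le\|Z_{L,p}\|_{(L)}$, the first two inequalities in (11) finish the proof. $\square$

In our notation, the CNN bound in the arXiv version of Galanti et al. (2023) is

$$\frac{K_L}{m}\Big(1+\sqrt{2(L+1)\log(2D)}\Big)\sqrt A,\qquad D=\max(a_1,\dots,a_L,n_L).$$

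Theorem 3 has the same order of dependence on the depth and does not contain the logarithm of $D$.
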